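\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\df}{\mathrm{d}}
\newcommand{\X}{\mathsf{X}}
\newcommand{\Z}{\mathsf{Z}}
\newcommand{\G}{\mathsf{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Gap}{\operatorname{Gap}}
\newcommand{\dv}{\operatorname{div}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\MH}{\textsf{RWMH}}
\newcommand{\Prox}{\textsf{Proximal}}
\newcommand{\Gibbs}{\textsf{Gibbs}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\title{\bf Additive Decomposition Bounds for MCMC with Mixture Targets: Optimal Rates under Multimodality and Heavy Tails}
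\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A recent theorem of Qin bounds the convergence of a Markov chain with a mixture target by multiplying the constants of local and global weak Poincar\'e inequalities. We strengthen this theorem by letting the global inequality use the effective resistance between components. With this choice the local and global constants add, and the remainder caused by slow components is not amplified. We estimate the resistances of random-walk Metropolis, proximal, and random-scan Gibbs samplers for location and scale mixtures of strongly log-concave distributions. All six resulting bounds improve in order, and we give matching lower bounds. For $p$ components along a path with standardized spacing $r$, the factor $p^3e^{r^2/4}$ for the Metropolis and Gibbs samplers becomes $p^2e^{r^2/8}/r$, and it is added to the condition number rather than multiplied by it. For inverse-gamma scale mixtures with tail index $\theta$, the dimension dependence for the Metropolis sampler falls from $d^{2+2/\theta}$ to $d^2$, and the bound is sharp uniformly as $\theta\downarrow0$.
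\end{abstract}

\section{Introduction}

A Markov chain that targets a mixture has to equilibrate inside each component and to move mass between components. Decomposition theorems treat these tasks separately and usually bound the total cost by the product of the two costs. In effect, they charge a full local relaxation for every step between overlapping components. This can be very wasteful, since the directions in which a component relaxes slowly may have nothing to do with the direction leading to its neighbor. We develop a decomposition that avoids this charge.

We work in the setting of Qin \cite{Qin26}. Let $K$ be a Markov kernel on a Polish space $\X$, reversible with respect to
\[
f_X=\int_\Z f_z\,f_Z(\df z),\qquad f_z=f_{X\mid Z}(\cdot\mid z),
\]
where $\Z$ is Polish. Let $K_z$ be a local kernel, reversible with respect to $f_z$ and measurable in $z$. In the applications $\X=\R^d$, distributions are identified with their densities, and $K$ is one of the following samplers.
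\begin{itemize}
\item \MH: the Metropolis algorithm with proposal $\mathrm N_d(x,\sigma^2I_d)$. Unless a general $\sigma$ is indicated, $\sigma=\varsigma/\sqrt{Ld}$ with $\varsigma>0$ fixed.
\item \Prox: draw $Y\sim \mathrm N_d(x,\eta I_d)$, then redraw $X$ given $Y$.
\item \Gibbs: choose one of $B$ blocks of coordinates uniformly, and redraw it given the others.
\end{itemize}
The targets are built from a density $e^{-\xi}$, where $\xi$ is $a$-strongly convex and $\nabla\xi$ is $L$-Lipschitz.
\begin{itemize}
\item \emph{Location mixture}: $f_z(x)=e^{-\xi(x-m(z))}$ for a measurable $m:\Z\to\R^d$.
\item \emph{Scale mixture}: $\Z=(0,\infty)$ and $f_z(x)=z^{-d/2}e^{-\xi(x/\sqrt z)}$, where $\xi\in C^2$ and $e^{-\xi}$ is centered.
\end{itemize}

The main theorem of \cite{Qin26}, Theorem 11 there, starts from $(s,b_z)$-Poincar\'e inequalities for the $K_z$ and an $(s',b')$-Poincar\'e inequality for an overlap kernel on $\Z$. It gives an $(s'',b'')$-Poincar\'e inequality for $K$ with
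\[
s''=(s'+1)s,\qquad b''=b'+(s'+1)\int b_z\,f_Z(\df z).
\]
Our main result, Theorem~\ref{thm:main}, contains both parts of that theorem. It also accepts a global inequality, with constants $(\tau,b')$, for a \emph{resistance form} on $\Z$. In that case it gives
\[
s''=s+\tau,\qquad b''=b'+\int b_z\,f_Z(\df z).
\]
A resistance involves at most two components at a time. The proof of the theorem is short, and most of our work goes into estimating resistances to the correct order.

\subsection{A preview of the mixing-time results}

Let $t(\epsilon;\mu,K)$ be the first time at which the chain started from $\mu$ is within $\epsilon\le1/2$ of $f_X$ in total variation. Put
\[
M=\|\df\mu/\df f_X-1\|_{f_X}^2/\epsilon^2 .
\]
We assume $4\le M<\infty$, since the mixing time is zero when $M\leq4$. Throughout, $c$ and $C$ are positive constants that may change from line to line. They depend only on $\varsigma$ and on the bound $\theta_0$ introduced below.

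\emph{Location mixtures along a path.} Let $f_Z$ be uniform on $[p]$, with $\|m(z+1)-m(z)\|\le\kappa$. Put $r=1\vee\sqrt L\kappa$, with $L/(1+L\eta)$ in place of $L$ for \Prox. Up to constants, the bounds on the relaxation time $1/\Gap(K)$ are as follows.
\begin{center}
\begin{tabular}{lll}
\toprule
& Qin \cite{Qin26} & Proposition~\ref{pro:location}\\
\midrule
\MH & $(L/a)\,d\,p^3e^{r^2/4}$ & $d\,[L/a+p^2e^{r^2/8}/r]$\\
\Prox & $[1+(a\eta)^{-1}]\,p^3e^{r^2/4}$ & $(a\eta)^{-1}+[(L\eta)^{-1}+r^2]\,p^2e^{r^2/8}/r$\\
\Gibbs & $(L/a)\,B\,p^3e^{r^2/4}$ & $B\,[L/a+p^2e^{r^2/8}/r]$\\
\bottomrule
\end{tabular}
\end{center}
In the mixing time, only the first term of each new bound is multiplied by $\log M$. The exponential term is multiplied by at most $C\log(1/\epsilon)$, however poor the initialization is.

\emph{Inverse-gamma scale mixtures.} Let $Z\sim\mathrm{InvGamma}(\theta/2,\theta/2)$ with $0<\theta\le\theta_0$, where $\theta_0$ is arbitrary and fixed, and let $\varsigma^2<1/2$. With $\Xi=1024(1+L/a)d\,\theta^{-2}$, the bounds on $t(\epsilon;\mu,K)$ are as follows.
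\begin{center}
\begin{tabular}{lll}
\toprule
& Qin \cite{Qin26} & Corollary~\ref{cor:ig}\\
\midrule
\MH & $(L/a)^2d^2\theta^{-2}(\Xi M)^{2/\theta}$ & $(L/a)\,d^2\,\theta M^{2/\theta}$\\
\Prox & $(L/a)\,d\,(a\eta)^{-1}\theta^{-1}(\Xi M)^{2/\theta}$ & $d\,[L/a+(a\eta)^{-1}]\,\theta M^{2/\theta}$\\
\Gibbs & $(L/a)^2Bd\,\theta^{-2}\log M$ & $(L/a)\,Bd\,\theta^{-2}\log M$\\
\bottomrule
\end{tabular}
\end{center}
For \MH\ on a multivariate Cauchy target, for example, $d^4$ becomes $d^2$.

Section~\ref{ssec:lower} shows that the new bounds are optimal up to constants over the respective classes of targets. In the first table this is proved for standardized spacing at least one, with $r^2\le d$ for \MH\ and $r^2\le B$ for \Gibbs. In the first two rows of the second table it is proved for small $\epsilon$ and $M\ge C/\theta$, with $\eta\le1/L$ for \Prox. In the last row it is proved for the relaxation time.

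\subsection{Related work}

Product-form decompositions include those of Madras and Randall \cite{MR} and Ge, Lee and Risteski \cite{GLR}; see \cite{Qin25} for a unified account. Versions for weak Poincar\'e inequalities appear in \cite[Lemma 4.11]{HMRW}, \cite[Theorem 3.1]{DLSS} and \cite[Theorem 11]{Qin26}. We take the framework and all six examples from \cite{Qin26}. For partitions of a finite state space, bounds that avoid the product under extra conditions are given in \cite{JSTV,HS}. A product bound for the proximal sampler is given in \cite{CLY}.

Our resistances are Markov chain analogues of the mean-difference estimates developed for diffusions by Chafa\"i and Malrieu \cite{CM} and by Menz and Schlichting \cite{MS}. The idea of adding such an estimate to the local variance comes from that literature. The infinitesimal resistance is essentially the friction coefficient of Sivak and Crooks \cite{SC}. Vence-Nogueira \cite[Proposition 4]{VN} obtains the order $e^{r^2/8}/r$ for the diffusion Poincar\'e constant of an equal mixture of a Gaussian and an $r$-Lipschitz tilt of it. Lemma~\ref{lem:average} gives the same order for translates of any smooth log-concave density, in the operator form that the Gibbs sampler requires.

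Andrieu and Power \cite{AP} transfer strong and weak Poincar\'e inequalities from the Langevin diffusion to Metropolis and other local chains. Their input is an inequality for the whole target, whereas ours concerns one or two components. The proximal case of Lemma~\ref{lem:flux} uses their splitting of a function into a smooth part and a residual. The Metropolis case uses a pointwise form of the close coupling argument of \cite{ALPW24}.

Kamatani \cite{Kam} identified $d^2$ as the asymptotic rate of random-walk Metropolis on heavy-tailed Gaussian scale mixtures. The explicit mixing-time bounds for Student targets in \cite{ALPW26} and \cite{Qin26} have orders $d^3$ (for $\theta>2$) and $d^{2+2/\theta}$. We attain $d^2$ nonasymptotically, for general $\xi$, with the optimal dependence on $L/a$, $\theta$ and $M$.

\subsection{Organization}

Section~\ref{sec:prelim} lists the known facts that we use. Section~\ref{sec:decomp} states the decomposition theorem, Section~\ref{sec:res} estimates resistances, and Section~\ref{sec:app} derives the upper and lower bounds. Longer proofs are in the Appendix.

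\section{Preliminaries: Poincar\'e Inequalities}\label{sec:prelim}

Let $T$ be a Markov kernel reversible with respect to $\varpi$, and let $\cE_T(g)=\langle g,(I-T)g\rangle_\varpi$. An \emph{$(s,b)$-Poincar\'e inequality} for $T$ states that
\[
\Var_\varpi(g)\le s\,\cE_T(g)+b\|g\|_\osc^2
\]
for all bounded measurable $g$, where $\|g\|_\osc$ is the essential oscillation. It always holds when $b\ge1/4$. When $b=0$ it extends to $L^2(\varpi)$ and says that $1/\Gap(T)\le s$. By the spectral theorem, for integers $n\ge0$,
\begin{equation}\label{eq:spectral}
\langle g,(I-T^n)g\rangle_\varpi\le n\,\cE_T(g),\qquad \cE_T(T^ng)\le\cE_T(g).
\end{equation}
If $T$ is positive semi-definite, then also
\begin{equation}\label{eq:psd}
\cE_T(g)\le\|g\|_\varpi^2-\|Tg\|_\varpi^2 .
\end{equation}

\begin{proposition}[{\cite{ALPW26}; \cite[Corollary 7]{Qin26}}]\label{pro:poly}
Let $K$ be positive semi-definite, and let $S,\ell>0$. If $K$ satisfies an $(s,(S/s)^\ell)$-Poincar\'e inequality for every $s>0$, then $t(\epsilon;\mu,K)\le\lceil(1+\ell)^{1+1/\ell}SM^{1/\ell}\rceil$.
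\end{proposition}

As in \cite{GLR,Qin26}, the local kernels are tied to $K$ by the condition
\begin{equation}\tag{A}\label{A}
\int_\Z\cE_{K_z}(g)\,f_Z(\df z)\le\cE_K(g),\qquad g\in L^2(f_X).
\end{equation}
We use three facts about the samplers.
\begin{itemize}
\item[(F1)] They are positive semi-definite. They satisfy \eqref{A} for every mixture representation when $K_z$ is the same sampler run on $f_z$. See \cite[Remark 3, Propositions 8 and 9]{Qin26} and the references there.
\item[(F2)] Suppose that the target has an $a$-strongly convex potential with $L$-Lipschitz gradient. Then the spectral gap is at least $10^{-4}a\sigma^2e^{-2Ld\sigma^2}$ for \MH\ with any $\sigma$ \cite[Theorem 1]{ALPW24}, at least $a\eta/(1+a\eta)$ for \Prox\ \cite[Theorem 4]{CCSW}, and at least $a/(BL)$ for \Gibbs\ \cite[Corollary 3.7]{ALZ}.
\item[(F3)] For \MH, $\cE_K(g)\le\E[g(X+\sigma W')-g(X)]^2$, where $W'$ is an independent standard normal vector. For the other two samplers,
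\[
\cE_K(g)=\E\Var(g(X)\mid Y)=\min_{\tilde g}\E[g(X)-\tilde g(Y)]^2 .
\]
For \Gibbs, $Y=(i,X_{-i})$ with $i$ uniform on $[B]$.
\end{itemize}

\section{Additive Markov Decomposition}\label{sec:decomp}

Let $\mathcal H$ be the set of functions $z\mapsto f_zg=\int g\,\df f_z$, where $g$ is bounded and measurable. A \emph{resistance form} is a functional $\cD$ on $\mathcal H$ of one of two types.

\emph{Network form.} Let $\Lambda$ be a distribution on $\Z^2$ whose two marginals average to $f_Z$. Then $f_X$ is the $\Lambda$-mixture of the distributions $f_{z,z'}=(f_z+f_{z'})/2$. Let $\cE_{z,z'}$ be Dirichlet forms with $\int\cE_{z,z'}(g)\,\df\Lambda\le\cE_K(g)$. Under \eqref{A}, one may always take $\cE_{z,z'}=(\cE_{K_z}+\cE_{K_{z'}})/2$. For our samplers, (F1) also allows the Dirichlet form of the sampler run on $f_{z,z'}$. Let $\cR$ be a positive measurable function such that, for $\Lambda$-almost every pair and all bounded $g$,
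\begin{equation}\label{eq:R}
(f_zg-f_{z'}g)^2\le\cR(z,z')\,\cE_{z,z'}(g).
\end{equation}
Set
\[
\cD(h)=\int\frac{[h(z)-h(z')]^2}{\cR(z,z')}\,\Lambda(\df z,\df z').
\]

\emph{Differential form.} Suppose that the components are indexed by $u\in\R$ and that $\mathcal H\subset C^1(\R)$. Let $\zeta$ be a positive measurable function such that, for all bounded $g$,
\begin{equation}\label{eq:zeta}
(\partial_uf_ug)^2\le\zeta(u)\,\cE_{K_u}(g).
\end{equation}
Set $\cD(h)=\int h'(u)^2\zeta(u)^{-1}\varrho(u)\,\df u$, where $\varrho$ is the density of the absolutely continuous part of the mixing distribution.

In both cases, integrating the defining inequality and using \eqref{A} or its analogue for pairs gives
\begin{equation}\label{eq:contract}
\cD(h)\le\cE_K(g)\qquad\text{when }h(z)=f_zg .
\end{equation}

For integers $t\ge0$, define the index kernels
\[
\bar K_t(z,\df z')=\int_{\X^2}f_z(\df x)\,K^t(x,\df x')\,f_{Z\mid X}(\df z'\mid x').
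\]
The following theorem is proved in Appendix~\ref{app:main}.

\begin{theorem}\label{thm:main}
Assume \eqref{A}. Suppose that $K_z$ satisfies an $(s,b_z)$-Poincar\'e inequality for almost every $z$, where $z\mapsto b_z\in[0,1/4]$ is measurable. Let $t\ge0$ be an integer; if $t$ is odd, assume that $K$ is positive semi-definite. Let $\cD$ be a resistance form, and let $\G\subset\Z$ satisfy $f_Z(\G)>0$. Suppose that there are $s',\tau,b'\ge0$ such that every $h\in\mathcal H$ with $f_Zh=0$ satisfies
\begin{equation}\label{eq:global}
\min_{\alpha\in\R}\int_\G(h-\alpha)^2\,\df f_Z\le s'\cE_{\bar K_t}(h)+\tau\,\cD(h)+b'\|h\|_\osc^2 .
\end{equation}
Then $K$ satisfies an $(s'',b'')$-Poincar\'e inequality with
\[
s''=(s'+1)(s+t)+t+\tau,\qquad
b''=b'+f_Z(\G^c)+\int_\G b_z\,\df f_Z+s'\int_\Z b_z\,\df f_Z .
\]
If a term $\beta\|h\|_{L^1(f_Z)}^2$ with $\beta\ge0$ is added to the right side of \eqref{eq:global}, then the inequality for $K$ holds for centered $g$ with the additional term $\beta\|g\|_{L^1(f_X)}^2$.
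\end{theorem}

\begin{remark}
Take $\G=\Z$ and $\tau=0$. The case $t=0$ is \cite[Theorem 11(i)]{Qin26}. The case $t=1$ gives part (ii) of that theorem, with $(s'+1)(s+2)$ reduced by $s'$. The case $s'=t=0$ is the additive bound
\begin{equation}\label{eq:additive}
s''=s+\tau,\qquad b''=b'+f_Z(\G^c)+\int_\G b_z\,\df f_Z ,
\end{equation}
in which discarding a set of components costs exactly its probability. Remark~\ref{rem:strict} shows that the gain can be arbitrarily large.
\end{remark}

\begin{remark}
Pairwise overlap estimates always yield resistances. Suppose that all $b_z$ vanish, and let $H=\int\sqrt{f_zf_{z'}}>0$. By Cauchy--Schwarz,
\[
H\,|f_zg-f_{z'}g|=\Big|\int\sqrt{f_zf_{z'}}\,[(g-f_{z'}g)-(g-f_zg)]\Big|\le\sqrt{\Var_{f_z}(g)}+\sqrt{\Var_{f_{z'}}(g)} .
\]
So \eqref{eq:R} holds with $\cR=4s/H^2$ and $\cE_{z,z'}=(\cE_{K_z}+\cE_{K_{z'}})/2$. The estimates of the next section remove the factor $s$.
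\end{remark}

We close with a converse. It shows that, with $t$ free, Theorem~\ref{thm:main} recovers any inequality that $K$ satisfies, up to absolute constants and the local terms.

\begin{proposition}
Let $K$ be positive semi-definite and satisfy an $(S,b)$-Poincar\'e inequality with $S\ge1$. Then $\bar K_{2\lceil S\rceil}$ satisfies a $(2,b)$-Poincar\'e inequality. From this input, Theorem~\ref{thm:main} returns $s''=3s+8\lceil S\rceil$ and $b''=b+3\int b_z\,\df f_Z$.
\end{proposition}
\begin{proof}
Let $n=\lceil S\rceil$ and $q=(1-1/S)^n\le1/2$. For bounded centered $h$, put $g=\E[h(Z)\mid X]$. By \eqref{eq:psd}, $\|K^{j+1}g\|^2\le(1-1/S)\|K^jg\|^2+(b/S)\|h\|_\osc^2$. Hence $\langle h,\bar K_{2n}h\rangle=\|K^ng\|^2\le q\|h\|^2+(1-q)b\|h\|_\osc^2$, which rearranges to the claim.
\end{proof}

\section{Resistances of Location and Scale Mixtures}\label{sec:res}

\subsection{General results}

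To bound a resistance, we write a difference of components as the divergence of a flux $J$ and compute the cost of that flux for the sampler. Let $J_i$ be the $i$th block of $J$, and let $\dv_i$ be the divergence in the coordinates of that block.

\begin{lemma}\label{lem:flux}
Let $T$ be one of the three samplers, with any tuning, targeting a positive $C^1$ density $\pi$. Let $J$ be a $C^1$ vector field that decays exponentially, together with its first derivatives. For \MH, assume also that $\log\pi+L\|\cdot\|^2/2$ is convex, and that $J(x)=\rho(x)v$ or $J(x)=\rho(x)x$, where $v\in\R^d$ and $\rho>0$ is log-concave. Then, for bounded measurable $g$,
\[
\Big(\int g\,\dv J\Big)^2\le\cE_T(g)\times
\begin{cases}
110\,e^{Ld\sigma^2/2}\int[(\dv J)^2+\|J\|^2/\sigma^2]/\pi,&\MH,\\[2pt]
\int[(\dv J)^2+\|J\|^2/\eta]/\pi,&\Prox,\\[2pt]
B\sum_{i=1}^B\int(\dv_iJ_i)^2/\pi,&\Gibbs.
\end{cases}
\]
\end{lemma}

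The spectral gap of $T$ does not enter this bound. The next lemma controls the flux that carries a density to one of its translates. Write
\[
\Psi(r)=e^{r^2/8}/r,\qquad r\ge1,
\]
and note that $\Psi\ge4/5$.

\begin{lemma}\label{lem:average}
Let $f=e^{-\xi}$ be a density, where $\xi$ is convex with $L$-Lipschitz gradient. Let $v\in\R^d$, $r\ge1\vee\sqrt L\|v\|$, and $\pi=[f+f(\cdot-v)]/2$. For every $\psi\in L^2(f)$,
\[
\int\Big[\int_0^1(\psi f)(x-tv)\,\df t\Big]^2\frac{\df x}{\pi(x)}\le\frac{135\,\Psi(r)}{r^2}\int\psi^2f .
\]
\end{lemma}

The two lemmas are proved in Appendices~\ref{app:flux} and~\ref{app:average}.

\subsection{Location mixture}

For a distance $\kappa\ge0$, define $r$, $N$ and $s_*$ as follows.
\begin{equation}\label{eq:table}
\begin{array}{llll}
& r & N & s_*\\ \hline
\MH & 1\vee\sqrt L\,\kappa & d & (L/a)d\\
\Prox\quad & 1\vee\sqrt{L/(1+L\eta)}\,\kappa\quad & (L\eta)^{-1}+r^2\quad & 1+(a\eta)^{-1}\\
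\Gibbs & 1\vee\sqrt L\,\kappa & B & (L/a)B
\end{array}
\end{equation}
By (F2), $1/\Gap(K_z)\le Cs_*$ for every $z$.

\begin{proposition}\label{pro:R}
In a location mixture, let $\cE_{z,z'}$ be the Dirichlet form of the sampler run on $f_{z,z'}$. If $\|m(z)-m(z')\|\le\kappa$, then \eqref{eq:R} holds with $\cR=CN\Psi(r)$.
\end{proposition}
\begin{proof}
Translate so that $f_z=f=e^{-\xi}$ and $f_{z'}=f(\cdot-v)$, and put $\pi=f_{z,z'}$. Let $\rho(x)=\int_0^1f(x-tv)\,\df t$ and $J=\rho v$. Then $\dv J=f_z-f_{z'}$, and $\rho$ is log-concave by Pr\'ekopa's theorem.

For \Gibbs, $\dv_iJ_i=-\int_0^1(\psi_if)(x-tv)\,\df t$ with $\psi_i=v_i^\top\nabla_i\xi$. Integration by parts gives $\int\psi_i^2f=\int v_i^\top(\nabla_{ii}^2\xi)v_i\,f\le L\|v_i\|^2$, where the Hessian exists almost everywhere. Since $L\sum_i\|v_i\|^2\le r^2$, Lemmas~\ref{lem:flux} and~\ref{lem:average} give $\cR=135B\Psi(r)$.

For \MH, the function $\pi e^{L\|\cdot\|^2/2}$ is a sum of log-convex functions and is therefore log-convex. We have $|\dv J|\le2\pi$. Lemma~\ref{lem:average} with $\psi=1$ gives $\int\|J\|^2/\pi\le135\Psi(r)/L$. Hence $\cR=110e^{\varsigma^2/2}[4+135\,d\,\Psi(r)/\varsigma^2]$ is admissible.

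For \Prox, we run the flux in the space of the auxiliary variable. This is done in Appendix~\ref{app:prox}.
\end{proof}

\subsection{Scale mixture}

We index scale mixtures by $u=\log z$, but write $\zeta$ as a function of $z$. The potential of $f_z$ has curvature between $a/z$ and $L/z$. Hence (F2) gives $1/\Gap(K_z)\le\varphi(z)$, with $\varphi$ as below.

\begin{proposition}\label{pro:zeta}
In a scale mixture, \eqref{eq:zeta} holds with the following $\zeta$.
\[
\begin{array}{lll}
&\varphi(z)&\zeta(z)\\ \hline
\MH&10^4(L/a)\,d\,z\,\varsigma^{-2}e^{2\varsigma^2/z}\quad&55(L/a)\,d\,(1+zd/\varsigma^2)\,e^{\varsigma^2/(2z)}\\
\Prox\quad&1+z/(a\eta)&(L/a)\,d\,[1+z/(L\eta)]/2\\
\Gibbs&(L/a)B&(L/a)Bd/2
\end{array}
\]
\end{proposition}
\begin{proof}
Differentiation gives $\partial_uf_z=-\dv J$ with $J(x)=xf_z(x)/2$, and $\mathcal H\subset C^1$ by dominated convergence. Let $W\sim e^{-\xi}$. As $W$ is centered, the Brascamp--Lieb inequality gives $\E\|W\|^2\le d/a$. Thus $\int\|J\|^2/f_z\le zd/(4a)$.

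For a block of size $d_i$, put $\psi_i(w)=w_i^\top\nabla_i\xi(w)-d_i$. Integration by parts gives $\E\psi_i(W)=0$ and
\[
\E\psi_i(W)^2=\E[W_i^\top\nabla_i\psi_i(W)]=d_i+\E[W_i^\top\nabla^2_{ii}\xi(W)W_i]\le d_i+L\,\E\|W_i\|^2 .
\]
Therefore $\sum_i\int(\dv_iJ_i)^2/f_z=\frac14\sum_i\E\psi_i(W)^2\le Ld/(2a)$. Taking a single block gives the same bound for $\int(\dv J)^2/f_z$. Apply Lemma~\ref{lem:flux} with $\pi=f_z$ and smoothness constant $L/z$.
\end{proof}

\section{Applications}\label{sec:app}

\subsection{Location mixtures}

\begin{proposition}\label{pro:location}
Consider any of the three samplers for a location mixture, with the notation \eqref{eq:table}.
\begin{enumerate}
\item[(i)] If $\sup_{z,z'}\|m(z)-m(z')\|\le\kappa$, then $1/\Gap(K)\le C[s_*+N\Psi(r)]$ for every $f_Z$.
\item[(ii)] If $f_Z$ is uniform on $[p]$, $p\ge2$, and $\|m(z+1)-m(z)\|\le\kappa$ for $z<p$, then
\[
1/\Gap(K)\le C[s_*+p^2N\Psi(r)].
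\]
\end{enumerate}
\end{proposition}
\begin{proof}
Let $\cR=CN\Psi(r)$ be as in Proposition~\ref{pro:R}. We use \eqref{eq:additive} with $\G=\Z$. In (i), take $\Lambda=f_Z\otimes f_Z$, so that $\Var_{f_Z}(h)=\cR\,\cD(h)/2$.

In (ii), let $\Lambda$ give mass $1/p$ to each pair $(z,z+1)$, and mass $1/(2p)$ to each of $(1,1)$ and $(p,p)$. Then $\cR\,\cD(h)=p^{-1}\sum_{z<p}[h(z+1)-h(z)]^2$. The path Laplacian has gap $2-2\cos(\pi/p)\ge4/p^2$, so \eqref{eq:global} holds with $\tau=p^2\cR/4$.
\end{proof}

The last assertion of Theorem~\ref{thm:main} separates the effect of the initialization from that of the multimodality. The argument is of Nash type; compare \cite{DS}.

\begin{corollary}
In the setting of Proposition~\ref{pro:location}(ii),
\[
t(\epsilon;\mu,K)\le C\big[s_*\log M+p^2N\Psi(r)\log(M\wedge\epsilon^{-2})\big].
\]
\end{corollary}
\begin{proof}
We claim that, for $0<\delta\le1$,
\[
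\|h\|_{f_Z}^2\le4\delta^2p^2\cR\,\cD(h)+\delta^{-1}\|h\|_{L^1(f_Z)}^2 .
\]
If $\delta p\le1$, this follows from $\|h\|^2\le p\|h\|_{L^1}^2$. Otherwise let $k=\lceil\delta p\rceil\le2\delta p$, and split $[p]$ into intervals with between $k$ and $2k$ points. The path inequality on each interval gives $\|h\|^2\le k^2\cR\,\cD(h)+(p/k)\|h\|_{L^1}^2$, which proves the claim. By Theorem~\ref{thm:main} and density, every centered $g\in L^2(f_X)$ satisfies
\[
\|g\|^2\le(Cs_*+4\delta^2p^2\cR)\,\cE_K(g)+\delta^{-1}\|g\|_{L^1}^2 .
\]

Let $g_n=\df(\mu K^n)/\df f_X-1$ and $x_n=\|g_n\|^2$, and note that $\|g_n\|_{L^1}\le2$. Take $\delta=8/x_n$ if $x_n\ge8$, and use Proposition~\ref{pro:location} otherwise. With \eqref{eq:psd}, we get
\[
x_n\le C\big[s_*+p^2\cR\,(1\wedge x_n^{-2})\big](x_n-x_{n+1}).
\]
So $x_n$ spends at most $C[s_*+p^2\cR(1\wedge4^{-j})]$ steps in $(2^j,2^{j+1}]$. Sum this over the dyadic intervals between $x_0=\epsilon^2M$ and $4\epsilon^2$. The total variation distance is at most $\sqrt{x_n}/2$, so the result follows.
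\end{proof}

\begin{remark}\label{rem:strict}
These bounds cannot be obtained by inserting sharper gap estimates into \cite[Theorem 11]{Qin26}. Take \MH\ with $L=1$, Gaussian components of precision $\mathrm{diag}(1,a,\dots,a)$, $f_Z$ uniform on $[p]$, and $m(z)=(z,0,\dots,0)$. The test function $x_2$ gives $1/\Gap(K_z)\ge cd/a$. A stationary step of $\bar K_0$ or $\bar K_1$ moves the index by at most $2+\sigma$ in $L^2$, so both kernels have relaxation time at least $cp^2$. The product bound is thus at least $cd\,p^2/a$, whereas Proposition~\ref{pro:location} gives $Cd(1/a+p^2)$.
\end{remark}

\subsection{Scale mixtures}

Let $\nu$ be the law of $\log Z$, with distribution function $F$ and absolutely continuous part $\varrho$. Let $\mathrm{Is}$ be the essential infimum of $\varrho/[F\wedge(1-F)]$ over $\{0<F<1\}$.

We use a classical Hardy inequality. Let $I=[u_-,u_+]$ and $u_*\in I$. Define $\Theta(u)=\nu((u,u_+])$ for $u>u_*$, and $\Theta(u)=\nu([u_-,u))$ for $u<u_*$. Suppose that $\Theta\le\omega\varrho$ almost everywhere on $I$, for a bounded function $\omega\ge0$. For $h\in C^1$ and $k=h-h(u_*)$, Fubini's theorem and Cauchy--Schwarz give
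\[
\int_Ik^2\,\df\nu\le2\int_I|kk'|\,\Theta\le2\Big(\int_Ik^2\,\df\nu\Big)^{1/2}\Big(\int_Ih'^2\omega^2\varrho\Big)^{1/2}.
\]
So \eqref{eq:global} holds for $\G=\{z:\log z\in I\}$, with $s'=b'=0$ and $\tau=4\sup_\G\omega^2\zeta$. Take $s=\sup_\G\varphi$, with $b_z=0$ on $\G$ and $b_z=1/4$ elsewhere. By \eqref{eq:additive}, $K$ satisfies an $(s'',b'')$-Poincar\'e inequality with
\begin{equation}\label{eq:hardy}
s''=\sup_{z\in\G}\varphi(z)+4\sup_{z\in\G}\omega(\log z)^2\zeta(z),\qquad b''=f_Z(\G^c).
\end{equation}
This is trivially true also when $f_Z(\G)=0$.

\begin{proposition}\label{pro:scale}
Suppose that $0<\mathrm{Is}<\infty$. For each of the three samplers and each compact interval $\G\subset(0,\infty)$, $K$ satisfies an $(s'',b'')$-Poincar\'e inequality with
\[
s''=\sup_\G\varphi+4\,\mathrm{Is}^{-2}\sup_\G\zeta,\qquad b''=f_Z(\G^c).
\]
In particular, $1/\Gap(K)\le(L/a)B(1+2d/\mathrm{Is}^2)$ for \Gibbs.
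\end{proposition}
\begin{proof}
Let $u_*$ be the point of $I$ closest to a median of $\nu$. Then $\Theta\le F\wedge(1-F)$, so \eqref{eq:hardy} applies with $\omega=1/\mathrm{Is}$. For \Gibbs, let $\G$ increase to $(0,\infty)$.
\end{proof}

For the inverse-gamma law, a nonconstant $\omega$ gives the optimal dependence on $\theta$. The proof is in Appendix~\ref{app:ig}.

\begin{corollary}\label{cor:ig}
Let $Z\sim\mathrm{InvGamma}(\theta/2,\theta/2)$ with $0<\theta\le\theta_0$. Put $N_\star=(L/a)d^2$ for \MH\ with $\varsigma^2<1/2$, and $N_\star=d[L/a+(a\eta)^{-1}]$ for \Prox. For these two samplers,
\[
t(\epsilon;\mu,K)\le CN_\star\,\theta M^{2/\theta}.
\]
For \Gibbs, $1/\Gap(K)\le C(L/a)Bd\,\theta^{-2}$ and $t(\epsilon;\mu,K)\le C(L/a)Bd\,\theta^{-2}\log M$.
\end{corollary}

\subsection{Lower bounds}\label{ssec:lower}

In this subsection $d=2n\ge18$, and the Gibbs blocks consist of consecutive coordinates and have size at most $n$. Let $e^{-\xi_\star}$ be the centered Gaussian density under which the pairs $(W_j,W_{j+n})$, $j\in[n]$, are independent, each with precision matrix
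\[
\frac12\begin{pmatrix}L+a&a-L\\a-L&L+a\end{pmatrix}.
\]
The eigenvalues of this matrix are $a$ and $L$. The next two results are proved in Appendices~\ref{app:lowloc} and~\ref{app:lowscale}.

\begin{proposition}\label{pro:lowloc}
Fix $0<a\le L$, $p\ge2$ and $\kappa$. Assume that $1\le L\kappa^2\le d$ for \MH, that $L\kappa^2\ge1+L\eta$ for \Prox, and that $1\le L\kappa^2\le B$ for \Gibbs. Then some target satisfying the assumptions of Proposition~\ref{pro:location}(ii) has
\[
1/\Gap(K)\ge c[s_*+p^2N\Psi(r)].
\]
The case $p=2$ shows that Proposition~\ref{pro:location}(i) is also optimal in this range.
\end{proposition}

\begin{proposition}\label{pro:lowscale}
Take $\xi=\xi_\star$ in Corollary~\ref{cor:ig}.
\begin{enumerate}
\item[(i)] For \Gibbs, $1/\Gap(K)\ge c(L/a)Bd\,\theta^{-2}$.
\item[(ii)] Consider \MH, or \Prox\ with $\eta\le1/L$. For all $\epsilon\le c$ and $M\ge C/\theta$, there is a distribution $\mu$ with $\|\df\mu/\df f_X-1\|_{f_X}^2=\epsilon^2M$ and $t(\epsilon;\mu,K)\ge cN_\star\,\theta M^{2/\theta}$.
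\end{enumerate}
\end{proposition}

\appendix

\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Let $g$ be bounded and centered. Put $g_t=K^tg$, $h(z)=f_zg_t$, and $V_z=\Var_{f_z}(g_t)$. Then $h\in\mathcal H$ is centered, $\|h\|_\osc\le\|g\|_\osc$, and $\|h\|_{L^1}\le\|g\|_{L^1}$. For almost every $z$, the oscillation of $g_t$ under $f_z$ is at most $\|g\|_\osc$. Hence the local inequalities, \eqref{A} and \eqref{eq:spectral} give, for measurable $\mathsf S\subset\Z$,
\begin{equation}\label{eq:loc}
\int_{\mathsf S}V_z\,\df f_Z\le s\,\cE_K(g)+\|g\|_\osc^2\int_{\mathsf S}b_z\,\df f_Z .
\end{equation}
By \eqref{eq:contract} and \eqref{eq:spectral}, $\cD(h)\le\cE_K(g_t)\le\cE_K(g)$.

Next we bound $\cE_{\bar K_t}(h)$. Let $\hat h=\E[h(Z)\mid X]$. Then $\langle h,\bar K_th\rangle=\langle\hat h,K^t\hat h\rangle$ and $\langle\hat h,K^tg\rangle=\|h\|^2$. The operator $K^t$ is positive semi-definite, so
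\[
0\le\langle\hat h-g,K^t(\hat h-g)\rangle=\langle h,\bar K_th\rangle-2\|h\|^2+\langle g,g_t\rangle .
\]
Since $\|g_t\|^2=\|h\|^2+\int V_z\,\df f_Z$, it follows that
\begin{equation}\label{eq:Kt}
\cE_{\bar K_t}(h)\le\langle g,g_t\rangle-\|h\|^2=\langle g_t,g-g_t\rangle+\int_\Z V_z\,\df f_Z\le t\,\cE_K(g)+\int_\Z V_z\,\df f_Z .
\end{equation}
The last step uses $\langle g_t,g-g_t\rangle\le\langle g,g-g_t\rangle$ and \eqref{eq:spectral}.

The minimizer $\alpha$ in \eqref{eq:global} is the average of $h$ over $\G$. It lies between the essential bounds of $g$, so $|g_t-\alpha|\le\|g\|_\osc$ almost everywhere. By \eqref{eq:spectral} with $n=2t$,
\begin{align*}
\|g\|^2&\le2t\,\cE_K(g)+\|g_t\|^2\le2t\,\cE_K(g)+\|g_t-\alpha\|^2\\
&\le2t\,\cE_K(g)+\int_\G V_z\,\df f_Z+\int_\G(h-\alpha)^2\,\df f_Z+f_Z(\G^c)\|g\|_\osc^2 .
\end{align*}
Insert \eqref{eq:global}, then \eqref{eq:Kt}, and then \eqref{eq:loc} with $\mathsf S=\G$ and $\mathsf S=\Z$. The coefficient of $\cE_K(g)$ is $2t+s+s'(t+s)+\tau=s''$, and that of $\|g\|_\osc^2$ is $b''$. An extra term $\beta\|h\|_{L^1}^2$ is at most $\beta\|g\|_{L^1}^2$. \qed

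\subsection{Proof of Lemma~\ref{lem:flux}}\label{app:flux}

\emph{Gibbs sampler.} Let $g_i=\E_\pi[g\mid X_{-i}]$. As $\int\dv_iJ_i\,\df x_i=0$, we have $\int g\,\dv J=\sum_i\int(g-g_i)\dv_iJ_i$. Apply Cauchy--Schwarz, noting that $\sum_i\|g-g_i\|_\pi^2=B\,\cE_T(g)$.

\emph{Proximal sampler.} Let $\tilde g(y)=\E_\pi[g(X)\mid Y=y]$. Then $Tg(x)=\E\tilde g(x+\sqrt\eta W')$ and $\sqrt\eta\,\nabla Tg(x)=\E[W'\tilde g(x+\sqrt\eta W')]$. By Bessel's inequality, $\eta\|\nabla Tg(x)\|^2\le\Var(\tilde g(Y)\mid X=x)$. Therefore
\begin{equation}\label{eq:smooth}
\int\big[(g-Tg)^2+\eta\|\nabla Tg\|^2\big]\pi\le\E[g(X)-\tilde g(Y)]^2=\cE_T(g).
\end{equation}
Write $\int g\,\dv J=\int(g-Tg)\dv J-\int J^\top\nabla Tg$ and apply Cauchy--Schwarz.

\emph{Metropolis sampler.} Let $D(x)^2=\int T(x,\df w)[g(w)-g(x)]^2$, so that $\int D^2\pi=2\cE_T(g)$. Put $c_*^2=4e^{1+Ld\sigma^2/2}$. We first show that
\begin{equation}\label{eq:twopoint}
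|g(x)-g(y)|\le c_*[D(x)+D(y)]\qquad\text{if }\|x-y\|\le\sigma .
\end{equation}
By symmetry, assume $\pi(x)\ge\pi(y)$. Choose a half-space $\mathsf H$, with $x$ on its boundary, on which $\nabla\log\pi(x)^\top(w-x)\ge0$. By the convexity assumption, a proposal $w\in\mathsf H$ is accepted from $x$ with probability at least $e^{-L\|w-x\|^2/2}$. The same is then true from $y$. Let $q$ be the proposal density, and define the probability density
\[
\lambda(w)=\alpha^{-1}q(x,w)e^{-L\|w-x\|^2/2}\mathbf 1_{\mathsf H}(w),\qquad\alpha=\tfrac12(1+L\sigma^2)^{-d/2}\ge\tfrac12e^{-Ld\sigma^2/2}.
\]
It is at most twice an isotropic Gaussian density with mean $x$ and variance at most $\sigma^2$. For $x'\in\{x,y\}$, Cauchy--Schwarz and the Gaussian moment generating function give
\[
|g(x')-\lambda g|^2\le\frac{D(x')^2}{\alpha}\int\lambda(w)\frac{q(x,w)}{q(x',w)}\,\df w\le\frac{2D(x')^2}{\alpha}e^{\|x-x'\|^2/\sigma^2}\le c_*^2D(x')^2 .
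\]
This proves \eqref{eq:twopoint}.

Now parametrize a line by arc length, and take $x_-<x_+$ on it. Apply \eqref{eq:twopoint} along the sequence formed by $x_-$, the points of the grid $\omega+\sigma\mathbb Z$ in $(x_-,x_+)$, and $x_+$. Averaging over $\omega\in[0,\sigma]$ gives
\[
|g(x_+)-g(x_-)|\le c_*\Big[D(x_-)+D(x_+)+\frac2\sigma\int_{x_-}^{x_+}D\Big].
\]
Let $j>0$ be $C^1$ and log-concave on a line or open ray, and suppose that it tends to zero at both ends. Each nonempty superlevel set of $j$ at a positive level is an interval $(x_-,x_+)$. Integrate the last display over the level, and change variables on the two monotone pieces of $j$. The result is
\[
\Big|\int gj'\Big|\le c_*\int D\,(|j'|+2j/\sigma).
\]
If $J=\rho v$, use this with $j=\|v\|\rho$ on the lines parallel to $v$. If $J=\rho x$, use it with $j(s)=s^d\rho(s\vartheta)$ on the ray in each unit direction $\vartheta$. In that case $j'=s^{d-1}\dv J$ and $j=s^{d-1}\|J\|$. Integrating over the lines or rays gives
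\[
\Big|\int g\,\dv J\Big|\le c_*\int D\,(|\dv J|+2\|J\|/\sigma).
\]
The lemma follows from Cauchy--Schwarz, the inequality $(x+2y)^2\le5(x^2+y^2)$, and $40e<110$. \qed

\subsection{Proof of Lemma~\ref{lem:average}}\label{app:average}

Let $\rho(x)=\int_0^1f(x-tv)\,\df t$. By Cauchy--Schwarz in $t$ and a translation, the left side of the inequality is at most
\[
\int(\psi^2f)(w)\,I(w)\,\df w,\qquad I(w)=\int_0^1\frac{\rho}{\pi}(w+yv)\,\df y .
\]
We bound $I(w)$ for fixed $w$. Let $\phi(y)=\xi(w+yv)$, so that $0\le\phi''\le r^2$ almost everywhere. Define
\[
\lambda(y)=\phi(y)-\phi(y-1),\qquad\delta(y,t)=(1-t)\phi(y)+t\phi(y-1)-\phi(y-t).
\]
Then
\[
I(w)=\int_0^1\!\!\int_0^1e^{\delta(y,t)}k(t,\lambda(y))\,\df t\,\df y,\qquad k(t,\lambda)=\frac{2e^{t\lambda}}{1+e^\lambda}.
\]
The function $\lambda$ is nondecreasing, with $\lambda'(y)=\int_0^1\phi''(y-t')\,\df t'$. Moreover,
\[
\delta(y,t)=\int_0^1(t\wedge t')(1-t\vee t')\,\phi''(y-t')\,\df t'\le t(1-t)\min\{r^2/2,\lambda'(y)\}.
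\]

On the region where $|t-1/2|\ge1/4$ or $\lambda'(y)\le3r^2/8$, this gives $\delta\le3r^2/32$. Convexity of $k$ in $t$ gives $\int_0^1k(t,\lambda)\,\df t\le1$. So this region contributes at most $e^{3r^2/32}$.

On the remaining region, change variables from $y$ to $\lambda$. We have $\int_\R k(t,\lambda)\,\df\lambda=2\pi/\sin(\pi t)\le2\sqrt2\,\pi$, where $\pi$ now denotes the number. The contribution is at most
\[
\frac8{3r^2}\cdot2\sqrt2\,\pi\int_\R e^{t(1-t)r^2/2}\,\df t\le\frac{60\,e^{r^2/8}}{r^3}.
\]
Finally, $r^3e^{-r^2/32}\le75$, so $I(w)\le135\,e^{r^2/8}/r^3$. \qed

\subsection{Proof of Proposition~\ref{pro:R} for the proximal sampler}\label{app:prox}

Keep the notation $f$, $v$, $\pi$ from the first part of the proof, and let $T$ be the proximal kernel for $\pi$. Let $\tilde f=e^{-\tilde\xi}$ and $\tilde\pi$ be the convolutions of $f$ and $\pi$ with $\mathrm N_d(0,\eta I_d)$. Differentiating the convolution gives
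\begin{equation}\label{eq:tweedie}
\Cov_\pi(X\mid Y=y)=\eta I_d+\eta^2\nabla^2\log\tilde\pi(y),
\end{equation}
and the same identity holds for $f$ and $\tilde f$. The Cram\'er--Rao and Brascamp--Lieb inequalities place the eigenvalues of $\Cov_f(X\mid Y)$ between $(L+1/\eta)^{-1}$ and $(a+1/\eta)^{-1}$. Hence $\tilde\xi$ is strongly convex, and its gradient is Lipschitz with constant $\tilde L=L/(1+L\eta)$. Note that $\tilde L\|v\|^2\le r^2$.

The Hessian of $\log\tilde\pi$ is an average of $-\nabla^2\tilde\xi(y)$ and $-\nabla^2\tilde\xi(y-v)$, plus the covariance of a distribution on the two points $\nabla\tilde\xi(y)$ and $\nabla\tilde\xi(y-v)$. So $\nabla^2\log\tilde\pi\preceq(\tilde Lr^2/4)I_d$. Let $\tilde g(y)=\E_\pi[g(X)\mid Y=y]$. Then $\nabla\tilde g=\Cov_\pi(g(X),X\mid Y)/\eta$, and \eqref{eq:tweedie} gives
\[
\|\nabla\tilde g(y)\|^2\le(\eta^{-1}+\tilde Lr^2/4)\Var_\pi(g(X)\mid Y=y).
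\]

Put $\tilde J(y)=v\int_0^1\tilde f(y-tv)\,\df t$. Since $Tg$ is the Gaussian convolution of $\tilde g$,
\[
f_zg-f_{z'}g=\int(g-Tg)(f_z-f_{z'})-\int\tilde J^\top\nabla\tilde g .
\]
By \eqref{eq:smooth}, the square of the first term is at most $4\cE_T(g)$. Lemma~\ref{lem:average} gives $\int\|\tilde J\|^2/\tilde\pi\le135\Psi(r)/\tilde L$. So the square of the second term is at most
\[
135\,\Psi(r)\,[1+(L\eta)^{-1}+r^2/4]\,\cE_T(g).
\]
Both bounds are at most $CN\Psi(r)\cE_T(g)$. \qed

\subsection{Proof of Corollary~\ref{cor:ig}}\label{app:ig}

Write $\ell=\theta/2$ and $Z=\ell/\gamma$, where $\gamma\sim\mathrm{Gamma}(\ell,1)$. The density $\varrho(u)=\ell^\ell\exp(-\ell u-\ell e^{-u})/\Gamma(\ell)$ is log-concave with mode $0$, and $\varrho(0)\ge c\ell$. By log-concavity, $F/\varrho$ is nondecreasing and $(1-F)/\varrho$ is nonincreasing. As in \cite[Proposition 23]{Qin26}, this gives $F\le C\varrho/\ell$ on $(-\infty,0]$ and $1-F\le C\varrho/\ell$ on $[0,\infty)$. Thus $\mathrm{Is}\ge c\ell$. The claims for \Gibbs\ follow from Proposition~\ref{pro:scale} and \eqref{eq:psd}.

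For the other two samplers, Proposition~\ref{pro:zeta} gives
\[
\varphi(z)\vee\zeta(z)\le CN_\star(1+z)e^{2\varsigma^2/z},
\]
where we set $\varsigma=0$ for \Prox. Let $q=1/2+\varsigma^2$, so that $2\varsigma^2<q<1$. For $y\ge e^{1+1/\ell}$, take
\[
\G=[z_-,z_+],\qquad z_-=q/\log y<1<z_+=\ell y,\qquad u_*=0 .
\]

On $[0,u_+]$ the density $\varrho$ decreases, so we may take $\omega(u)=u_+-u$. Since $(u_+-u)^2e^u\le z_+$, both $\varphi$ and $\omega^2\zeta$ are at most $CN_\star\ell y$ there. On $[u_-,0)$ we may take $\omega=C/\ell$. There both are at most $CN_\star\ell^{-2}y^{2\varsigma^2/q}$. This is again at most $CN_\star\ell y$, because $y^{1-2\varsigma^2/q}\ge e^{c/\ell}\ge c\ell^{-3}$.

For the discarded mass, first note that
\[
\Pr(Z>z_+)=\Pr(\gamma<1/y)\le y^{-\ell}/\Gamma(1+\ell)\le(1+C\ell)y^{-\ell}.
\]
Also, with $x=\ell\log(y)/q\ge1$,
\[
\Pr(Z<z_-)=\Pr(\gamma>x)\le\frac{e^{-qx}}{\Gamma(\ell)}\int_1^\infty w^{\ell-1}e^{-(1-q)w}\,\df w\le C\ell\,y^{-\ell}.
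\]
Thus $f_Z(\G^c)\le(1+C\ell)y^{-\ell}\le(C_1/y)^\ell$ for a constant $C_1\ge e$.

By \eqref{eq:hardy}, $K$ satisfies a $(CN_\star\ell y,(C_1/y)^\ell)$-Poincar\'e inequality. This also holds for $0<y<e^{1+1/\ell}$, since then $(C_1/y)^\ell>1/e>1/4$. Apply Proposition~\ref{pro:poly} with $S=CC_1N_\star\ell$. The factor $(1+\ell)^{1+1/\ell}$ is bounded. The rounding is absorbed into the constant because $N_\star\ell M^{1/\ell}\ge1$. \qed

\subsection{Proof of Proposition~\ref{pro:lowloc}}\label{app:lowloc}

It suffices to give one target for each of the two terms.

\emph{Local term.} Take $\xi=\xi_\star$, $m\equiv0$, and $g(x)=\sqrt{a/2}\,(x_1+x_{n+1})$, which has variance one. By (F3), $\cE_K(g)$ is at most $a\sigma^2$, $a\eta/(1+a\eta)$ and $2a/[B(L+a)]$ for the three samplers, respectively. So $1/\Gap(K)\ge cs_*$.

\emph{Global term.} Rescale so that $L=1$; then $\kappa\ge1$. Take standard normal components and $m(z)=z\kappa\hat v$, where $\hat v$ is a unit vector. For \Gibbs, choose $\hat v$ with $\|\hat v_i\|^2=1/B$ in every block. Then $\hat v^\top X=\kappa Z+U$, with $U$ standard normal and independent of $Z$.

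Let $\Phi$ be a nondecreasing function with $\Phi(x+\kappa)=\Phi(x)+1$, and put $g(x)=\Phi(\hat v^\top x)$. Then $g(X)=Z+\Phi(U)$, so $\Var(g)\ge(p^2-1)/12$. By (F3),
\[
\cE_K(g)\le\Delta:=\E[\Phi(U+\sqrt\eta\,U')-\Phi(U)]^2,
\]
where $U'$ is an independent standard normal variable. Here we set $\eta=\sigma^2$ for \MH\ and $\eta=1/(B-1)$ for \Gibbs. For \Gibbs, we have used the predictor $\Phi(\frac B{B-1}\hat v_{-i}^\top X_{-i})$. Its argument differs from $\hat v^\top X$ by a centered Gaussian variable of variance $1/(B-1)$ that is independent of $(Z,U)$.

Suppose first that $\eta\kappa^2\le2\vee\varsigma^2$, which always holds for \MH\ and \Gibbs. Let $\Phi$ be continuous, with slope $\kappa$ on the intervals of length $1/\kappa$ centered at $\pm j\kappa/2$, $j=1,3,5,\dots$, and slope zero elsewhere. For $0\le t\le1$, the variable $U_t=U+t\sqrt\eta\,U'$ has density at most $e^{-x^2/(2+2\eta)}$, and $\E[U'^2\mid U_t=x]\le1+\eta x^2$. On the intervals with index $j$, we have $j^2\kappa^2/4-j/2\le x^2\le j^2\kappa^2$. Hence
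\[
\Delta\le\eta\int_0^1\E[U'^2\Phi'(U_t)^2]\,\df t\le C\eta\kappa\sum_{j\ge1}j^2\exp\Big(\frac j4-\frac{j^2\kappa^2}{8(1+\eta)}\Big)\le C\eta\kappa\,e^{-\kappa^2/8}.
\]
So $1/\Gap(K)\ge cp^2\Psi(\kappa)/\eta$. This is the claim for \MH\ and \Gibbs. It also covers \Prox\ when $\eta r^2<1$. Indeed, in that case $\eta<1$, $r\le\kappa\le\sqrt2\,r$ and $N\le2/\eta$.

For \Prox\ with $\eta r^2\ge1$, let $\Phi(x)=\lfloor x/\kappa+1/2\rfloor$. Both $U$ and $U+\sqrt\eta\,U'$ have standard deviation at most $\kappa/r$. Therefore
\[
\Delta\le4\sum_{k\ge1}(2k-1)\Pr\big(|U|\ge(k-1/2)r\big)\le Ce^{-r^2/8}/r .
\]
Since $N\le2r^2$ in this case, the claim follows. \qed

\subsection{Proof of Proposition~\ref{pro:lowscale}}\label{app:lowscale}

Write $X=\sqrt ZW$ and $Z=\ell/\gamma$, as in Appendix~\ref{app:ig}. The variables $S_j=\sqrt{a/2}\,(W_j+W_{j+n})$ are independent standard normals. Let
\[
Q(x)=\frac a2\sum_{j=1}^n(x_j+x_{j+n})^2,\qquad\text{so that}\quad Q(X)=Z\Sigma,\quad\Sigma=\sum_{j=1}^nS_j^2 .
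\]
We use Gaussian hypercontractivity in the following form: a polynomial $P$ of degree at most two in Gaussian variables satisfies $\|P\|_{L^k}\le(k-1)\|P\|_{L^2}$ for $k\ge2$.

\emph{Part (i).} Let $g=\log Q$. Then $\Var(g)\ge\Var(\log\gamma)=\sum_{k\ge0}(\ell+k)^{-2}\ge\ell^{-2}$.

Block $i$ meets exactly $d_i$ pairs, each in one coordinate. For each such pair, replace $S_j$ by the other coordinate of the pair, standardized to unit variance. The squared correlation of this variable with $S_j$ is $L/(L+a)$. Let $\Sigma_i$ be the resulting sum of squares. Then $\Sigma_i\sim\chi_n^2$, the product $Z\Sigma_i$ is a function of $X_{-i}$, and $\E(\Sigma-\Sigma_i)^2=4d_ia/(L+a)$.

We have $(\log x-\log y)^2\le(x-y)^2/(xy)$ and $\|1/\chi_n^2\|_{L^4}\le1/(n-8)$. By (F3), H\"older's inequality and hypercontractivity,
\[
\cE_K(g)\le\frac1B\sum_i\frac{\|\Sigma-\Sigma_i\|_{L^4}^2}{(n-8)^2}\le\frac{36\,da}{B(L+a)(n-8)^2}\le\frac{Ca}{LBd}.
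\]
This proves (i).

\emph{Part (ii).} For $y\ge1$, put $S=\Sigma/n$ and $V=Q(X)/(n\ell y)=S/(y\gamma)$. Our test function is $g=\Phi(V)$, where $\Phi(v)=1\wedge(v-1)_+$.

\emph{Variance of $g$.} Jensen's inequality gives $\Pr(\gamma<x)\ge(xe^{-x})^\ell/\Gamma(1+\ell)$. A second application, with $\E S=1$ and $\E\log S\ge-1$, gives
\[
\Pr(V>2)\ge\frac{\E(Se^{-S})^\ell}{(2y)^\ell\,\Gamma(1+\ell)}\ge(c_1/y)^\ell
\]
for a constant $c_1>0$. Choose $y=c_1e^{-3}M^{1/\ell}$. If the constant in $M\ge C/\theta$ is large enough, then $y\ge1$. Also $\ell y\ge c\ell e^{1/\ell}\ge c$. The density of $V$ at $v$ is at most
\begin{equation}\label{eq:dens}
\frac{\E S^\ell}{\Gamma(\ell)\,y^\ell}\,v^{-\ell-1}\le\frac{C\ell}M\,v^{-\ell-1}.
\end{equation}
Hence $f_Xg\le C/M$. Using $M\ge C/\theta$ once more,
\[
\Var(g)\ge e^{3\ell}/M-C/M^2\ge e^{2\ell}/M .
\]

\emph{Dirichlet form of $g$.} Set $\eta=\sigma^2$ for \MH, and let $\delta=a\eta/(n\ell y)$. For \Prox, use the predictor $\Phi(Q(Y)/(n\ell y)-n\delta)$ in (F3). By rotation invariance, for both samplers,
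\[
\cE_K(g)\le\E[\Phi(V+\Delta)-\Phi(V)]^2,\qquad\Delta=2\sqrt{\delta V}\,U_1+\delta(\|U\|^2-n_0).
\]
Here $U\sim\mathrm N_n(0,I_n)$ is independent of $V$, with $n_0=0$ for \MH\ and $n_0=n$ for \Prox. We have $a\sigma^2d\le\varsigma^2$ in the first case and $a\eta\le1$ in the second. In both cases it follows that $\delta\le C/(\ell y)$ and $\E[\Delta^2\mid V]\le C\delta(1+V)$.

On $\{V\ge1/2\}$, we have $|\Phi(V+\Delta)-\Phi(V)|\le4|\Delta|/V$. By \eqref{eq:dens}, this event contributes at most $C\delta\,\E[V^{-1};V\ge1/2]\le C\delta\ell/M$.

On $\{V<1/2\}$, the difference vanishes unless $\Delta>1/2$. Let $k=\lceil\theta_0/2\rceil+2$, so that $k-1\ge\ell+1$. By Markov's inequality for $\Delta^{2k}$ and hypercontractivity, this event contributes at most
\[
C\delta^k\le C\delta(\ell y)^{1-k}\le C\delta\,\ell^{1-k}e^{-1/\ell}/M\le C\delta\ell/M .
\]
Altogether, $\cE_K(g)\le C\delta\ell\Var(g)$.

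\emph{Initial distribution.} Let $\df\mu/\df f_X=1+\lambda(g-f_Xg)$, with $\lambda=\epsilon\sqrt{M/\Var(g)}\le\epsilon M$. This is nonnegative when $\epsilon\le c$, because $\lambda f_Xg\le C\epsilon$. Its squared distance from $1$ in $L^2(f_X)$ is $\epsilon^2M$. Since $0\le g\le1$, \eqref{eq:spectral} gives
\[
\mathrm{TV}(\mu K^t,f_X)\ge\mu K^tg-f_Xg\ge\lambda[\Var(g)-t\,\cE_K(g)]\ge\lambda\Var(g)\,(1-Ct\delta\ell).
\]
We have $\lambda\Var(g)\ge\epsilon e^\ell$ and $1-e^{-\ell}\ge c\ell$. So the right side exceeds $\epsilon$ for all $t\le c/\delta$. Finally, $1/\delta=n\ell y/(a\eta)\ge cN_\star\theta M^{2/\theta}$. \qed

\end{document}
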